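\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\HS}{\mathcal{H}_S}
\newcommand{\HR}{\mathcal{H}_R}

\begin{document}

\title{Exact Subspace Attractivity Criteria for a Non-Markovian Master
Equation with Modulated Monotone Memory Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a finite-dimensional time-convolution master equation with
Hamiltonian $H$, coupling operator $L$ and a continuous integrable memory
kernel $\gamma$ with $\gamma(0)>0$. Zhang, Liu, Dong, Feng and Pan gave a
sufficient condition for an invariant subspace to be attractive, assuming
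complete positivity and a commutation relation. Without either assumption, we
find necessary and sufficient conditions for all \emph{regular} kernels. These
are sums of a kernel with finite first moment and a monotone tail multiplied by
a trigonometric polynomial. For a tail $t^{-1-\alpha}$ with $0<\alpha<1$, an
invariant subspace is attractive exactly when no characteristic root has
positive real part and $m\alpha<1$. Here $m$ is the largest index of the matrix
pencils attached to the imaginary roots. If the dynamics preserves positivity,
only the zero frequency has to be tested, and for a finite first moment the
test is a single determinant. A completely positive qubit example shows that
the first moment in the definition of regularity cannot be replaced by any
sublinear moment.
\end{abstract}

\maketitle

\section{Introduction}

Quantum information processing depends on the ability to bring a physical
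system into a prescribed set of states and to keep it there \cite{NC}. Resetting
a register and preparing an entangled state are tasks of this kind. When the
environment is meant to do the work, they become stability questions for a
master equation, and so belong to quantum control \cite{AT}.

For Lindblad equations these questions are well understood. Ticozzi and Viola
formulated them in terms of invariant and attractive subspaces \cite{TV08} and
then characterized both properties \cite{TV09}. Algorithms and convergence
speeds were treated in \cite{TLCV}, and linear Lyapunov functions in
\cite{BPT}.

Less is known when the environment has memory. Zhang, Liu, Dong, Feng and Pan
\cite{Z} took up the problem for the time-convolution equation of \cite{ZLW}.
Their main result, Theorem 2 of \cite{Z}, is a sufficient condition for
attractivity. It assumes complete positivity, a commutation relation and a
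differentiable kernel. It also requires a norm inequality that can hold only if
every state outside the target is coupled directly to the target. Thus it never
applies to a pure target state in dimension three or more. We know of no later
strengthening of that theorem.

The theory of Volterra equations answers part of the question. The solution
operator of a convolution system with integrable kernel is integrable exactly
when there is no characteristic root in the closed right half-plane \cite{GM}.
For kernels with finite first moment, its decay and its integrability are
equivalent \cite{BM}. With longer memory, as in sub-Ohmic environments,
solutions can decay although there is a root on the imaginary axis. Appleby and
Krol analysed this for scalar equations with a root at the origin and a
regularly varying tail \cite{AK}, and general Tauberian conditions for
convergence are given in \cite{AP,Pr}. A master equation, however, is a system.
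Its kernel oscillates, and its imaginary roots can be degenerate.

Our main result, Theorem \ref{main}, decides attractivity in this situation for
every regular kernel (Definition \ref{reg}). The class contains all kernels
with finite first moment and all nonincreasing integrable kernels. The new part
is the exact treatment of imaginary roots, whose degeneracy must be balanced
against the size of the tail. For dynamics that preserves positivity, Theorem
\ref{pos} reduces the criterion to zero frequency. It also gives a sufficient
test for all continuous integrable kernels, which contains Theorem 2 of
\cite{Z}. Theorem \ref{sharp} shows that the moment condition in Definition
\ref{reg} is optimal.

Section II fixes the model. Section III gives an algebraic test for invariance
and shows how restrictive complete positivity is for this model. Section IV
contains the attractivity theorems, Section V the examples and the
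counterexample, and Section VI the conclusions.

\section{System Model and Memory Kernels}

Put $L_u=e^{-iHu}Le^{iHu}$, and let $*$ denote convolution on $[0,\infty)$. The
equation studied in \cite{Z} is
\begin{equation}\label{model}
\dot\rho=\mathcal A\rho+\mathcal M*\rho,\qquad
\mathcal AX=-i[H,X],\qquad
\mathcal M(u)X=\overline{\gamma(u)}\,[LX,L_u^\dagger]+\gamma(u)[L_u,XL^\dagger].
\end{equation}
The Hilbert space is finite dimensional and $H$ is Hermitian. \emph{Throughout,
$\gamma:[0,\infty)\to\mathbb C$ is continuous and integrable, and
$\gamma(0)>0$.}

Let $\Lambda_t$ be the solution operator of \eqref{model} on the space of all
matrices. It preserves trace and hermiticity, and it grows at most
exponentially by Gronwall's inequality. We call the dynamics \emph{positive} if
every $\Lambda_t$ maps density matrices to density matrices. Positivity is
assumed only where stated. A hat denotes the Laplace transform, $C$ denotes a
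constant that may change from line to line, and $f\asymp g$ means
$C^{-1}g\le f\le Cg$.

\begin{definition}[Regular Kernel]\label{reg}
The kernel is regular if $\gamma=\gamma_0+qg$, where
$\int_0^\infty(1+t)|\gamma_0|\,dt<\infty$, $q$ is a finite linear combination
of functions $e^{i\nu t}$ with real $\nu$, and $g\ge0$ is bounded,
nonincreasing and integrable, with $\int_0^\infty tg\,dt=\infty$.
\end{definition}

A kernel with finite first moment is regular, with $q=0$ and any admissible
$g$. The size of the tail will be measured by
\[
\varepsilon(z)=\int_0^\infty(1-e^{-zt})g(t)\,dt,\qquad \re z\ge0 .
\]
This function is bounded and continuous. It vanishes at $0$, and it is positive
and increasing on $(0,\infty)$. For $g=(1+t)^{-1-\alpha}$ and $r\downarrow0$,
we have $\varepsilon(r)\asymp r^\alpha$ if $0<\alpha<1$, and
$\varepsilon(r)\asymp r\log(1/r)$ if $\alpha=1$.

\section{Algebraic Conditions for Invariance}

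Split the Hilbert space into nonzero orthogonal subspaces $\HS\oplus\HR$, and
write
\[
X=\begin{pmatrix}X_S&X_P\\X_Q&X_R\end{pmatrix}.
\]
Let $\Pi$ be the projector onto $\HS$, and let
$\mathfrak S=\{X:X=\Pi X\Pi\}$.

\begin{definition}[Invariance]
$\HS$ is invariant if every solution that starts at a density matrix in
$\mathfrak S$ stays in $\mathfrak S$.
\end{definition}

Conditions (i) and (ii) below, and the case $k=0$ of (iii), are due to
\cite{Z}. The third condition of \cite[Theorem 1]{Z} involves all trajectories
in $\mathfrak S$. We replace it by finitely many identities that do not involve
$\gamma$.

\begin{theorem}[Invariance]\label{inv}
$\HS$ is invariant if and only if

(i) $H_P=0$;

(ii) $L_Q=0$;

(iii) $L_S^\dagger H_S^kL_P=0$ for $0\le k<\dim\HS$.
\end{theorem}

\begin{proof}
The space $\mathfrak S$ is spanned by its density matrices. Invariance
therefore means that
$\hat\Lambda(s)=(s-\mathcal A-\hat{\mathcal M}(s))^{-1}$ preserves
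$\mathfrak S$ for all large $s$. In finite dimension, a map and its inverse
have the same invariant subspaces. Moreover, $\hat{\mathcal M}(s)\to0$ as
$s\to\infty$. By uniqueness of Laplace transforms, $\HS$ is thus invariant
exactly when $\mathcal A$ and every $\mathcal M(u)$ preserve $\mathfrak S$.

\textbf{Necessity.} We have $(\mathcal A\Pi)_P=iH_P$ and
$(\mathcal M(0)\Pi)_R=2\gamma(0)L_QL_Q^\dagger$, which gives (i) and (ii). Then
\[
(\mathcal M(u)\Pi)_P=-\gamma(u)L_S^\dagger e^{-iH_Su}L_Pe^{iH_Ru}.
\]
Since $\gamma\neq0$ near $0$, the analytic function
$L_S^\dagger e^{-iH_Su}L_P$ vanishes identically. This gives (iii).

\textbf{Sufficiency.} By the Cayley--Hamilton theorem,
$L_S^\dagger e^{iH_Su}L_P=0$ for all real $u$. Hence $L^\dagger L_u$ and its
adjoint are block diagonal, as is $H$. The operators $L$ and $L_u$ are block
upper triangular. Each term in \eqref{model} therefore preserves $\mathfrak S$.
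\end{proof}

The same block structure shows that, when $\HS$ is invariant, $\rho_R$ obeys a
closed equation
\begin{equation}\label{Req}
\dot\rho_R=\mathcal A_R\rho_R+\mathcal C_R*\rho_R,\qquad
\mathcal A_R\sigma=-i[H_R,\sigma],\qquad
\mathcal C_R(u)\sigma=\big(\mathcal M(u)(0\oplus\sigma)\big)_R .
\end{equation}
The relation $[L_S^\dagger,H_S]=0$, imposed for this purpose in \cite{Z}, is
not needed. If $L_P=0$, then $\tr\rho_R$ is constant, so only the case
$L_P\ne0$ is relevant to stabilization.

Memory kernels are known to violate positivity or complete positivity in
particular models \cite{BS,DFG}. For \eqref{model}, the next result shows why
it matters to avoid assuming complete positivity.

\begin{corollary}\label{cp}
Let $\HS$ be invariant and $L_P\neq0$. If $\Lambda_t$ is completely positive
for all small $t$, then $H$ is a linear combination of $I$ and $L^\dagger L$.
\end{corollary}

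\begin{proof}
Put $N=L^\dagger L$ and suppose that $I,L,N,H$ are linearly independent. Choose
a linear functional $f$ with $f(I)=f(L)=0$, $f(N)=i$ and $f(H)=1$. The rule
$(X\mapsto AXB^\dagger)\mapsto f(A)\overline{f(B)}$ defines a linear functional
$\Theta$ on superoperators. By the Kraus representation, $\Theta\ge0$ on
completely positive maps. With $u=v-\tau$,
\[
e^{-t\mathcal A}\Lambda_t=\mathrm{id}+\int_0^t\!\!\int_0^v
e^{-v\mathcal A}\mathcal M(u)e^{\tau\mathcal A}\,d\tau\,dv+O(t^4).
\]
Apply $\Theta$ to the integrand. The terms $LXL_u^\dagger$ and $L_uXL^\dagger$
contribute $O(t^2)$, because $f(L)=0$. The other two contribute
\[
-2\re\Big[\overline{\gamma(u)}\,f(e^{iHv}L_u^\dagger Le^{-iH\tau})\,
\overline{f(e^{iHu})}\Big]=-2\gamma(0)u+o(t).
\]
Hence $\Theta(e^{-t\mathcal A}\Lambda_t)=-\gamma(0)t^3/3+o(t^3)$, which
contradicts complete positivity.

So there is a nontrivial relation $aI+bL+cN+dH=0$. By Theorem \ref{inv}, its P
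block reads $bL_P=0$, whence $b=0$. If $d=0$, then $N$ is scalar and $L$ is
normal. A normal block triangular matrix is block diagonal, contrary to
$L_P\ne0$. Thus $d\neq0$.
\end{proof}

The three-level example of \cite{Z} has $H=\operatorname{diag}(1,-1,-1)/2$ and
$L^\dagger L=\operatorname{diag}(1,0,1)$. It is therefore not completely
positive, although its kernel is exponential.

\section{Exact Conditions for Attractivity}

\begin{definition}[Attractivity]
$\HS$ is attractive if it is invariant and $x(t)=\rho(t)-\Pi\rho(t)\Pi$ tends
to $0$ for every initial density matrix.
\end{definition}

Let $\HS$ be invariant. Since $\mathcal A$ and $\mathcal M(u)$ preserve
$\mathfrak S$, the function $x$ obeys
\[
\dot x=\mathcal Ax+\mathcal C*x,\qquad
\mathcal C(u)x=\mathcal M(u)x-\Pi(\mathcal M(u)x)\Pi ,
\]
on the space of matrices with zero S block. Let $\Phi(t)$ be the solution
operator of this equation. Density matrices span all matrices, so attractivity
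means $\Phi(t)\to0$. The \emph{characteristic matrix}
\[
\Delta(s)=s-\mathcal A-\hat{\mathcal C}(s)
\]
is continuous for $\re s\ge0$ and analytic for $\re s>0$. For large $\re s$ we
have $\hat\Phi=\Delta^{-1}$.

Now let $\gamma$ be regular. Replacing $\gamma$ by $q$ in $\mathcal C$ gives a
trigonometric polynomial $\sum_{\nu\in F}e^{i\nu t}\mathcal D_\nu$, with
$F\subset\mathbb R$ finite. Thus
\begin{equation}\label{dec}
\mathcal C(t)=\mathcal C_0(t)+g(t)\sum_{\nu\in F}e^{i\nu t}\mathcal D_\nu,
\qquad\int_0^\infty(1+t)\|\mathcal C_0(t)\|\,dt<\infty .
\end{equation}
Set $\mathcal D_\nu=0$ for $\nu\notin F$. For real $\nu$, consider the pencil
\[
\mathcal P_\nu(\zeta)=\Delta(i\nu)+\zeta\mathcal D_\nu .
\]
Its \emph{index} $m_\nu$ is the order of the pole of
$\mathcal P_\nu(\zeta)^{-1}$ at $\zeta=0$. We put $m_\nu=\infty$ if
$\det\mathcal P_\nu$ vanishes identically. Then $m_\nu=0$ exactly when
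$\Delta(i\nu)$ is invertible, and $m_\nu\in\{0,\infty\}$ for $\nu\notin F$. Let
\[
m=\max_{\nu\in\mathbb R}m_\nu .
\]

Two lemmas prepare the main theorem. The first is an estimate of the type
introduced by Shea and Wainger \cite{SW}.

\begin{lemma}\label{tail}
For $\re z>0$, we have $|\varepsilon(z)|\asymp\varepsilon(|z|)$ and
$|z\varepsilon'(z)|\le C\varepsilon(|z|)$.
\end{lemma}

\begin{proof}
Write $g(t)=\mu((t,\infty))$ almost everywhere, with a positive measure $\mu$.
Then
\[
\varepsilon(z)=\int a\,\varphi(az)\,d\mu(a),\qquad
\varphi(y)=\int_0^1(1-e^{-yv})\,dv=1-\frac{1-e^{-y}}y .
\]
For $\re y\ge0$, both $|\varphi(y)|$ and $|y\varphi'(y)|$ are at most
$2\min(|y|,1)$. Let $y=y_1+iy_2\neq0$ with $y_1,y_2\ge0$. Then
$\re\varphi(y)>0$. Also
$\im\varphi(y)=\int_0^1e^{-y_1v}\sin(y_2v)\,dv\ge0$, because the weight is
nonincreasing. Finally, $\varphi(y)\sim y/2$ at $0$ and $\varphi(y)\to1$ at
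infinity. By compactness,
$\re\varphi(y)+\im\varphi(y)\ge C^{-1}\min(|y|,1)$ on this quadrant.

Integrating, and conjugating when $\im z<0$, we obtain
$|\varepsilon(z)|\asymp\int a\min(a|z|,1)\,d\mu(a)$. Twice the same integral
bounds $|z\varepsilon'(z)|$. The integral depends only on $|z|$, so both claims
follow.
\end{proof}

\begin{lemma}\label{loc}
Assume \eqref{dec} and fix $\nu\in\mathbb R$. The condition
\begin{equation}\label{abel}
\Delta(i\nu+r)\text{ is invertible for small }r>0,\quad\text{and}\quad
\lim_{r\downarrow0}r\Delta(i\nu+r)^{-1}=0
\end{equation}
holds if and only if $m_\nu<\infty$ and $\varepsilon(r)^{m_\nu}/r\to\infty$ as
$r\downarrow0$. In that case, for small $z$ with $\re z>0$,
\begin{equation}\label{est}
\|\Delta(i\nu+z)^{-1}\|\asymp\varepsilon(|z|)^{-m_\nu},\qquad
\Big\|\frac d{dz}\Delta(i\nu+z)^{-1}\Big\|
\le\frac{C}{|z|\,\varepsilon(|z|)^{m_\nu}} .
\end{equation}
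\end{lemma}

\begin{proof}
Write $\mathcal P=\mathcal P_\nu(\varepsilon(z))$ and
$\Delta(i\nu+z)=\mathcal P+\mathcal E(z)$. Then $\mathcal E(0)=0$. Since
$\hat g=\hat g(0)-\varepsilon$,
\[
\mathcal E'(z)=1-\hat{\mathcal C}_0'(i\nu+z)
+\sum_{\nu'\in F\setminus\{\nu\}}\varepsilon'(z+i\nu-i\nu')\,\mathcal D_{\nu'} .
\]
This is bounded for small $z$, by \eqref{dec} and Lemma \ref{tail}. Hence
$\mathcal E(z)=O(|z|)$. If $m_\nu<\infty$, the Laurent expansion at $\zeta=0$
gives
\begin{equation}\label{lau}
\|\mathcal P_\nu(\zeta)^{-1}\|\asymp|\zeta|^{-m_\nu},\qquad
\mathcal P_\nu(\zeta)^{-1}\mathcal D_\nu\mathcal P_\nu(\zeta)^{-1}
=-\frac d{d\zeta}\mathcal P_\nu(\zeta)^{-1}=O(|\zeta|^{-m_\nu-1}).
\end{equation}

Assume \eqref{abel} and take $z=r$. Then $\Delta^{-1}\mathcal E\to0$. So
$\mathcal P=\Delta(1-\Delta^{-1}\mathcal E)$ is invertible for small $r$, and
$r\mathcal P^{-1}\to0$. It follows that $m_\nu<\infty$ and, by \eqref{lau},
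that $r\varepsilon(r)^{-m_\nu}\to0$.

Conversely, assume these two properties. By Lemma \ref{tail} and \eqref{lau},
$\|\mathcal P^{-1}\|\,\|\mathcal E\|\to0$ as $z\to0$ in the half-plane.
Therefore
\[
\Delta^{-1}=(1+\mathcal P^{-1}\mathcal E)^{-1}\mathcal P^{-1}
=\mathcal P^{-1}(1+\mathcal E\mathcal P^{-1})^{-1}.
\]
This proves \eqref{abel} and the first part of \eqref{est}. It also gives
\[
\Delta^{-1}\Delta'\Delta^{-1}=(1+\mathcal P^{-1}\mathcal E)^{-1}
\big[\varepsilon'(z)\mathcal P^{-1}\mathcal D_\nu\mathcal P^{-1}
+\mathcal P^{-1}\mathcal E'\mathcal P^{-1}\big](1+\mathcal E\mathcal P^{-1})^{-1}.
\]
By Lemma \ref{tail} and \eqref{lau}, the first term in the bracket is
$O(|z|^{-1}\varepsilon(|z|)^{-m_\nu})$. The second is
$O(\varepsilon(|z|)^{-2m_\nu})$, which is smaller by hypothesis.
\end{proof}

We can now state the main result. Its proof inverts the derivative of a Laplace
transform, a standard device for Volterra equations \cite{SW,Pr}.

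\begin{theorem}[Attractivity]\label{main}
Let $\gamma$ be regular and let $\HS$ be invariant. Then $\HS$ is attractive if
and only if

(iv) $\det\Delta(s)\neq0$ for $\re s>0$;

(v) $m<\infty$ and $\varepsilon(r)^m/r\to\infty$ as $r\downarrow0$.

\noindent In that case, for large $t$,
\begin{equation}\label{rate}
\|\Phi(t)\|\le\frac Ct\left(\frac1{\varepsilon(1/t)^m}
+\int_{1/t}^1\frac{dr}{r\,\varepsilon(r)^m}\right).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Necessity.} If $\Phi(t)\to0$, then $\hat\Phi$ is analytic for
$\re s>0$. The identity $\Delta\hat\Phi=1$ extends to this half-plane, which
gives (iv). For every $\nu$,
\[
\|r\Delta(i\nu+r)^{-1}\|\le r\int_0^\infty e^{-rt}\|\Phi(t)\|\,dt\to0 .
\]
Lemma \ref{loc}, applied at a frequency with $m_\nu=m$, gives (v).

\textbf{Sufficiency.} By (iv), the function
$V=-(\Delta^{-1})'=\Delta^{-1}\Delta'\Delta^{-1}$ is analytic for $\re s>0$. By
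(v), Lemma \ref{loc} applies at each $\nu\in F$. Hence there is $r_0\in(0,1)$
such that
\begin{equation}\label{near}
\|V(i\nu+z)\|\le\frac C{|z|\,\varepsilon(|z|)^m}
\qquad(\nu\in F,\ \re z>0,\ |z|<r_0).
\end{equation}
Since $m<\infty$, the matrix $\Delta(i\nu)$ is invertible for $\nu\notin F$.
So $\Delta^{-1}$ is continuous on the closed half-plane with the discs
$|s-i\nu|<r_0$, $\nu\in F$, removed, and it is $O(1/|s|)$ at infinity. Outside
these discs $\Delta'$ is bounded, by \eqref{dec} and Lemma \ref{tail}. Thus
$\|V(s)\|\le C/(1+|s|^2)$ outside the discs.

For large $\re s$, $V$ is the Laplace transform of $t\Phi(t)$. Fourier
inversion gives
\[
t\Phi(t)=\frac1{2\pi}\int_{\mathbb R}e^{(b+iy)t}\,V(b+iy)\,dy
\]
for large $b$. By Cauchy's theorem and the decay of $V$, the formula holds for
every $b>0$. Take $b=1/t$. The part of the line outside the discs contributes
$O(1)$. Inside a disc, $|z|\ge\max(1/t,|y-\nu|)$, and the bound \eqref{near}
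decreases with $|z|$. Integrating separately over $|y-\nu|\le1/t$ and
$1/t<|y-\nu|<r_0$ yields \eqref{rate}. By (v), $\varepsilon(r)^{-m}=o(1/r)$, so
both terms in the parentheses of \eqref{rate} are $o(t)$. Hence $\Phi(t)\to0$.
\end{proof}

Only \eqref{dec} was used. Conditions (iv) and (v) therefore characterize
$\Phi(t)\to0$ for any finite-dimensional convolution system with a kernel of
that form. For $q=0$ they reduce to the classical requirement that there be no
root with $\re s\ge0$.

\begin{corollary}\label{power}
In Theorem \ref{main}, let $g=(1+t)^{-1-\alpha}$. If $\alpha=1$, then (v) means
$m\le1$. If $0<\alpha<1$, then (v) means $m\alpha<1$. In the latter case, if
$\HS$ is attractive and $m\ge1$, then
\[
0<\limsup_{t\to\infty}\,t^{1-m\alpha}\|\Phi(t)\|<\infty .
\]
\end{corollary}

\begin{proof}
Inserting the orders of $\varepsilon$ from Section II into (v) and
\eqref{rate} gives everything except the lower bound. If
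$\|\Phi(t)\|=o(t^{m\alpha-1})$, then $\|\hat\Phi(i\nu+r)\|=o(r^{-m\alpha})$ for
all $\nu$. This contradicts \eqref{est}.
\end{proof}

For positive dynamics the search for roots can be avoided altogether. Let
$\Delta_R$ be the characteristic matrix of \eqref{Req}, and put
$\mathcal G=-\Delta_R(0)$. With $\tilde L=\int_0^\infty\gamma(u)L_u\,du$ and
$W=\tilde L_P^\dagger L_P+\tilde L_R^\dagger L_R$,
\[
\mathcal G\sigma=-i[H_R,\sigma]+L_R\sigma\tilde L_R^\dagger
+\tilde L_R\sigma L_R^\dagger-W\sigma-\sigma W^\dagger .
\]
If $\gamma$ is regular, then $\mathcal C_R$ also has the form \eqref{dec}. We
write $m_R$ for the index of its pencil at $\nu=0$. Zero-frequency tests are
known for Volterra systems with entrywise nonnegative kernels \cite{IN}. Here
positivity is required only of the solution operator. Condition (vii) below is
the counterpart of the linear Lyapunov functions of \cite{BPT}.

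\begin{theorem}[Attractivity of Positive Dynamics]\label{pos}
Let $\HS$ be invariant and let the dynamics be positive. Whether or not
$\gamma$ is regular, the following conditions are equivalent, and they imply
attractivity:

(vi) $\det\mathcal G\neq0$;

(vii) $\mathcal G^\dagger Y$ is negative definite for some Hermitian $Y$;

(viii) $\mathcal G$ annihilates no density matrix on $\HR$;

(ix) $\int_0^\infty\tr\rho_R(t)\,dt<\infty$ for every initial density matrix.

\noindent If $\gamma$ is regular, then $\HS$ is attractive if and only if
$m_R<\infty$ and $\varepsilon(r)^{m_R}/r\to\infty$ as $r\downarrow0$. In
particular, if $\gamma$ has a finite first moment, attractivity is equivalent
to (vi).
\end{theorem}

\begin{proof}
Solutions that start at density matrices are bounded. They satisfy
\begin{equation}\label{two}
\Delta_R(r)\hat\rho_R(r)=\rho_R(0)\quad(r>0),\qquad
\|x(t)\|\le C\sqrt{\tr\rho_R(t)},
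\end{equation}
where the inequality comes from $|\rho_{jk}|^2\le\rho_{jj}\rho_{kk}$.

Given (vi), the matrix $Y=-(\mathcal G^\dagger)^{-1}I$ is Hermitian, since
$\mathcal G$ preserves hermiticity. This gives (vii). Given (vii),
$\tr(Y\mathcal G\sigma)<0$ for each density matrix $\sigma$, so (viii) holds.
If (ix) fails, then $\tr\hat\rho_R(r)\to\infty$ as $r\downarrow0$ for some
solution. By \eqref{two}, any limit point of $\hat\rho_R(r)/\tr\hat\rho_R(r)$
violates (viii). Given (ix), let $r\downarrow0$ in \eqref{two} to get
$-\mathcal G\int_0^\infty\rho_R\,dt=\rho_R(0)$. Hence $\mathcal G$ is onto, and
(vi) holds.

Under (ix), $\rho_R$ is integrable, and its derivative is bounded by
\eqref{Req}. So $\rho_R\to0$, and $x\to0$ by \eqref{two}.

Now let $\gamma$ be regular. By Lemma \ref{loc} applied to $\Delta_R$, the
stated condition on $m_R$ is equivalent to $r\hat\rho_R(r)\to0$ for all initial
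states. Attractivity clearly implies this. Conversely, if it holds, then
\eqref{two} and the Cauchy--Schwarz inequality give
\[
r\int_0^\infty e^{-rt}\|x(t)\|\,dt\le C\big(r\tr\hat\rho_R(r)\big)^{1/2}\to0 .
\]
Since $\Phi$ is bounded, (iv) holds and $\hat\Phi=\Delta^{-1}$ for $\re s>0$.
The last display then gives \eqref{abel} for every $\nu$. Lemma \ref{loc} gives
(v), and Theorem \ref{main} gives attractivity. Finally, for $q=0$ we have
$m_R=0$ if (vi) holds and $m_R=\infty$ otherwise.
\end{proof}

\begin{remark}
Theorem 2 of \cite{Z} follows from one choice of $Y$ in (vii). Let
$\mathcal K$ be the part of $\mathcal C_R$ that contains $L_P$. The hypothesis
of that theorem includes
\[
2\gamma(0)L_P^\dagger L_P>\int_0^\infty\|\Omega(u)\|\,du\cdot I,\qquad
\Omega=\mathcal K+\dot{\mathcal K}-\mathcal K\mathcal A_R-\mathcal K*\mathcal C_R ,
\]
where we take the norm induced by the trace norm, as the proof there requires.
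Put $\mathcal J=\int_0^\infty\mathcal K$. Then
$\int_0^\infty\Omega=\mathcal J-\mathcal K(0)-\mathcal J\mathcal G$ and
$\tr\mathcal G\sigma=\tr\mathcal J\sigma$. For $Y=I-\mathcal J^\dagger I$ and
every density matrix $\sigma$, it follows that
\[
\tr(Y\mathcal G\sigma)=\int_0^\infty\tr(\Omega(u)\sigma)\,du
-2\gamma(0)\tr(L_P^\dagger L_P\sigma)<0 .
\]
\end{remark}

\section{Examples and a Counterexample}

In this section $\HS=\mathbb C|0\rangle$, and invariance follows from Theorem
\ref{inv}. The first two examples use kernels
$\gamma(t)=\int_{\mathbb R}J(\omega)e^{-i\omega t}d\omega$ with a continuous
even density $J\ge0$. For such kernels
$\hat\gamma(s)=\int J(\omega)(s+i\omega)^{-1}d\omega$. Hence
$\re\hat\gamma(s)>0$ for $\re s>0$, and $\re\hat\gamma(iy)=\pi J(y)$.

\subsection{A pure state in any dimension}

Let $H=0$ and $L=\sum_{j=1}^n|j-1\rangle\langle j|$. Then
$\mathcal C(t)=\gamma(t)\mathcal L$, where $\mathcal L$ is triangular in the
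basis $|j\rangle\langle k|$, with diagonal entries $-1$ and $-2$. So
$\det\Delta$ is a product of factors $s+\hat\gamma(s)$ and $s+2\hat\gamma(s)$.
For $\gamma=\kappa e^{-bt}$ there is no root with $\re s\ge0$, and $|0\rangle$
is attractive for all $\kappa,b>0$. The condition of \cite{Z} fails whenever
$n\ge2$, because $L_P^\dagger L_P$ is then singular.

Next take $\gamma(t)=\kappa\re(1+it)^{-1-\alpha}$ with $\kappa,\alpha>0$, so
that $J\propto|\omega|^\alpha e^{-|\omega|}$. The only root with $\re s\ge0$ is
$s=0$, where $\Delta(0)=0$. We have
\[
\gamma(t)=-\kappa\sin(\pi\alpha/2)(1+t)^{-1-\alpha}+O(t^{-2-\alpha}).
\]
For $\alpha\le1$, $\mathcal D_0$ is a nonzero multiple of $\mathcal L$, so
$m=1$. For $\alpha>1$ the first moment is finite, so $m=\infty$. Thus
$|0\rangle$ is attractive exactly when $\alpha\le1$.

\subsection{A root of index two}

Consider a qubit with $H=|1\rangle\langle1|$ and
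$L=|0\rangle\langle1|+l|1\rangle\langle1|$, where $l$ and $\gamma$ are real.
Equation \eqref{model} gives
\begin{equation}\label{qubit}
\dot\rho_{11}=-(2\gamma\cos t)*\rho_{11},\qquad
\dot\rho_{10}=-i\rho_{10}-\big[(e^{-it}+l^2)\gamma\big]*\rho_{10}
+l\big[(e^{-it}+1)\gamma\big]*\rho_{11},
\end{equation}
and the conjugate equation for $\rho_{01}$. Take $l=1$, $0<\alpha<1$ and
\[
J(\omega)=\kappa\,\omega^2|1-\omega^2|^\alpha e^{-b\omega^2}.
\]
For large $b$ the integral $\int J(\omega)(1-\omega^2)^{-1}d\omega$ is
positive, since its negative part is exponentially small in $b$. Choose
$\kappa$ to make it equal to $1$. Then $\hat\gamma(0)=0$ and
$\hat\gamma(\pm i)=\mp i$. The standard expansion of a Fourier integral at the
algebraic singularities $\omega=\pm1$ \cite{Er} gives
$\gamma(t)=q_0(1+t)^{-1-\alpha}\cos t+O(t^{-2-\alpha})$ with $q_0\ne0$.

The matrix $\Delta$ is triangular, with diagonal entries
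\[
s+\hat\gamma(s+i)+\hat\gamma(s-i),\qquad s\pm i+\hat\gamma(s\pm i)+\hat\gamma(s).
\]
Since $J$ vanishes only at $0$ and $\pm1$, the real part of the first entry
vanishes in $\re s\ge0$ only at $s=0$. The real parts of the other two vanish
only at $s=0$ and at $s=\mp i$, where these entries equal $\pm i$. Hence $s=0$
is the only root, and all three entries vanish there.

The diagonal entries of $\mathcal P_0(\zeta)$ are $-q_0\zeta$, $-q_0\zeta/2$
and $-q_0\zeta/2$. Its two off-diagonal entries couple $\rho_{11}$ to the
coherences, and they equal $\pm i$ at $\zeta=0$. Therefore $m=2$. By Corollary
\ref{power}, $|0\rangle$ is attractive exactly when $\alpha<1/2$, and the decay
exponent is then $1-2\alpha$.

\subsection{Optimality of the moment condition}

\begin{theorem}[Sharpness]\label{sharp}
Let $H=|1\rangle\langle1|$ and $L=|0\rangle\langle1|$. Let $w\ge0$ be
continuous, with $w(t)=o(t)$ as $t\to\infty$. There are two kernels
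$\gamma\ge0$ with $\int_0^\infty(1+w)\gamma\,dt<\infty$ for which the dynamics
is completely positive, $\mathcal G=0$, and \eqref{abel} holds uniformly in
$\nu$. The state $|0\rangle$ is attractive for the first kernel and is not
attractive for the second.
\end{theorem}

Suppose that the weight $1+t$ in Definition \ref{reg} were replaced by $1+w$.
The first kernel would then refute the necessity parts of Theorems \ref{main}
and \ref{pos}. The second shows that condition \eqref{abel} would not be a
valid substitute. The construction multiplies the solution by ever slower
profiles, in the manner of a Riesz product.

\begin{proof}
By \eqref{qubit} with $l=0$, we have $\rho_{11}(t)=p(t)\rho_{11}(0)$ and
$\rho_{10}(t)=e^{-it}c(t)\rho_{10}(0)$, where
\[
p+h*p=1,\qquad h(t)=2\int_0^t\gamma(u)\cos u\,du,\qquad
\dot c=-\gamma*c,\qquad c(0)=1 .
\]
Thus $\Lambda_t$ is the sum of $X\mapsto(1-p)LXL^\dagger$ and the entrywise
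product with
$\left(\begin{smallmatrix}1&e^{it}c\\e^{-it}c&p\end{smallmatrix}\right)$. It is
completely positive whenever $c^2\le p\le1$.

We work in the Banach algebra $\mathbb C\delta+L^1[0,\infty)$ under
convolution, with unit $\delta$. Call a compactly supported kernel
$\gamma\ge0$ \emph{good} if it has the following properties:
\begin{itemize}
\item $\int_0^\infty\gamma\cos t\,dt=0$, so that $h$ has compact support;
\item $\delta+h$ is invertible, and $c\in L^1$;
\item $c^2<p<1$ on $(0,\infty)$, and the limit
$\ell=p(\infty)=(1+\int h)^{-1}$ lies in $(0,1)$.
\end{itemize}
For a good kernel $\dot c\in L^1$ as well, so $c(t)\to0$.

\textbf{Step 1: a good kernel exists.} Let $\gamma=\kappa(1-t/2\pi)_+$ with
$\kappa>0$ small. Then $h$ vanishes for $t\ge2\pi$, and
\[
\int_0^th=2\kappa\Big[\Big(1-\frac t{2\pi}\Big)(1-\cos t)
+\frac{t-\sin t}\pi\Big]\asymp\kappa t^2\qquad(0<t\le2\pi).
\]
The Neumann series inverts $\delta+h$ and gives
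$p=1-\int_0^th+O(\kappa^2\min(t^4,1))$. Hence $p<1$ on $(0,\infty)$, and
$\ell=1/(1+4\kappa)$. On $[0,2\pi]$, the analogous expansion of $c$ gives
\[
p-c^2=2\int_0^t(t-u)\gamma(u)(1-\cos u)\,du+O(\kappa^2t^4)\ge C^{-1}\kappa t^4 .
\]
We claim that $\dot c>-c$ for all $t$. This holds at $t=0$. At a first time
$t_0$ of equality, $e^tc$ would be increasing on $[0,t_0]$. This gives
$-\dot c(t_0)\le c(t_0)\int\gamma(u)e^u\,du<c(t_0)$ for small $\kappa$, a
contradiction. So $c$ is positive, and hence decreasing. Integrating its
equation gives $\|\gamma\|_1\|c\|_1\le1$. For $t\ge2\pi$ we have
$p(t)=p(2\pi)+O(\kappa^2)>c(2\pi)^2\ge c(t)^2$. Thus $\gamma$ is good.

\textbf{Step 2: a profile with a tall peak and bounded averages.} Let $B\ge1$
and $0<\theta\le1/4$. We construct a real $\phi\in C_c^\infty(1/2,\infty)$ such
that $\delta+\phi$ is invertible and $\psi=(\delta+\phi)^{-1}*1$ satisfies
\begin{equation}\label{prof}
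\begin{gathered}
\inf\psi>0,\qquad\sup\psi\le B+\theta,\qquad\psi(\infty)\le\theta,\\
r\hat\psi(r)\le3\ \text{ for all }r>0,\qquad
\psi(\tau)\ge B\ \text{ for some }\tau\ge1/2 .
\end{gathered}
\end{equation}
Choose $\xi\in[0,1)$ with $\max_{k\ge0}(k+1)\xi^k=B$. Put $A=(1-\xi)^{-2}$ and
take an integer $M\ge eA/\theta$. With $Z(z)=(z+\dots+z^M)/M$, the polynomial
\[
U(z)=(1-\xi z^M)^2\,\frac{1-Z(z)}{1-z}
\]
has $U(0)=1$ and no zero in $|z|\le1$. Let $b_n$, $u_n$ and $v_n$ be the Taylor
coefficients of $(1-\xi z^M)^{-2}$, of $(1-Z)^{-1}$, and of their product
$1/((1-z)U)$. Then $b_n\ge0$, $\max b_n=B$ and $\sum b_n=A$. We have $u_0=1$
and $u_n=M^{-1}(1+1/M)^{n-1}$ for $1\le n\le M$. Each later $u_n$ is the mean
of the preceding $M$ terms. So $1/M\le u_n\le e/M$ for $n\ge1$, and therefore
\[
\max(b_n,1/M)\le v_n\le b_n+\theta .
\]
For $0<z<1$ it follows that
$1/U(z)\le\theta+(1-z)(1+Az^M)\le\theta+1+A/M\le3$.

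Let $\eta$ be a smooth probability density supported close to $1$. Define
$\delta+\phi=U(\eta)$, using convolution powers. Its inverse is the absolutely
convergent series $\delta+\sum_{n\ge1}(v_n-v_{n-1})\eta^{*n}$. If $S_n$ is the
random walk with step density $\eta$ and $S_0=0$, then
\[
\psi(t)=\sum_{n\ge0}v_n\Pr(S_n\le t<S_{n+1}),\qquad
\psi(\infty)=\lim v_n,\qquad r\hat\psi(r)=\frac1{U(\hat\eta(r))}.
\]
Fix $n$ with $b_n=B$. If the support of $\eta$ is narrow enough, then
$\psi(n+1/2)=v_n\ge B$. This proves \eqref{prof}.

\textbf{Step 3: inserting the profile.} Let $\gamma$ be good, and assume
$\ell(B+\theta)<1$. Fix $\chi\in C_c^\infty(1/2,\infty)$ with $\chi\ge|\phi'|$.
All estimates in this step refer to $\lambda\downarrow0$. Put $T=1/(2\lambda)$,
$\phi_\lambda(t)=\lambda\phi(\lambda t)$ and
\[
\beta_1(t)=\lambda^2\big[\phi'(\lambda t)\cos t+\chi(\lambda t)\big]\ge0 .
\]
Using $2\cos^2u=1+\cos2u$ and integrating the oscillating terms by parts, we get
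\[
2\int_0^t\beta_1(u)\cos u\,du=\phi_\lambda(t)+O(\lambda^2)
\quad\text{uniformly in }t .
\]
Translate a fixed narrow nonnegative bump to a multiple of $\pi$ near
$1/\lambda$. By choosing the parity of that multiple and a coefficient of size
$O(\lambda^2)$, we obtain $\beta_2\ge0$ such that $\beta=\beta_1+\beta_2$
satisfies $\int\beta\cos t\,dt=0$. The function $\beta$ is $O(\lambda^2)$ and
is supported in $[T,CT]$. Since $w(t)=o(t)$, we have $\int(1+w)\beta\to0$.

Set $\gamma^\sharp=\gamma+\beta/\ell$, and mark the associated quantities by
$\sharp$. Then $h^\sharp=h+\phi_\lambda/\ell+O(\lambda)$ in $L^1$. By
continuity of translation, $h*\phi_\lambda-(\int h)\phi_\lambda\to0$ in $L^1$.
As $1+\int h=1/\ell$, we obtain
\[
\delta+h^\sharp=(\delta+h)*(\delta+\phi_\lambda)+o(1).
\]
Dilation is an isometric automorphism of the algebra, so the inverse of this
product is bounded independently of $\lambda$. Hence $\delta+h^\sharp$ is
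invertible for small $\lambda$, and
$p^\sharp=(\delta+h)^{-1}*\psi(\lambda\,\cdot)+o(1)$ uniformly. Here $\psi$ is
bounded and uniformly continuous, and $(\delta+h)^{-1}$ is a finite measure of
total mass $\ell$. By dominated convergence,
\begin{equation}\label{ins}
\sup_{t\ge T}|p^\sharp(t)-\ell\psi(\lambda t)|\to0 .
\end{equation}
Variation of constants gives $c^\sharp=c-\ell^{-1}c*\beta*c^\sharp$. By the
Neumann series, $c^\sharp\in L^1$ and $\|c^\sharp-c\|_\infty\to0$. Hence
$\sup_{t\ge T}|c^\sharp|\to0$. On $[0,T]$ the functions $p$ and $c$ are
unchanged. By \eqref{prof} and \eqref{ins}, $\gamma^\sharp$ is good and
$\ell^\sharp\le\ell/2$ for small $\lambda$.

\textbf{Step 4: iteration.} Start from the kernel $\gamma^{(1)}$ of Step 1,
with limit $\ell_1$, and fix $\theta=\min(1/4,(1-\ell_1)/2)$. Obtain
$\gamma^{(j+1)}$ from $\gamma^{(j)}$ by Step 3. For the first kernel use
$B_j=1$ at every stage, and for the second use $B_j=\ell_1/\ell_j$. In both
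cases $\ell_j(B_j+\theta)\le\ell_1+\theta<1$. Take $\lambda_j$ so small that
Step 3 applies, that the error in \eqref{ins} and
$\int(1+w)(\gamma^{(j+1)}-\gamma^{(j)})$ are at most $2^{-j}$, and that
$T_j>1+\tau_{j-1}/\lambda_{j-1}$ for $j\ge2$. Then $T_j\to\infty$.

The limit kernel $\gamma$ agrees with $\gamma^{(j+1)}$ on $[0,T_{j+1}]$. It is
therefore continuous and nonnegative, and $c^2\le p\le1$. Also
$\int(1+w)\gamma<\infty$ and $\mathcal G=-2\int\gamma\cos t\,dt=0$. By
construction,
\begin{equation}\label{fin}
|p(t)-\ell_j\psi_j(\lambda_jt)|\le2^{-j}\qquad(T_j\le t\le T_{j+1}).
\end{equation}
So $p(t)\le2^{-k}+\sum_{j\ge k}\ell_j\psi_j(\lambda_jt)$ for $t\ge T_k$. By
\eqref{prof},
\[
\limsup_{r\downarrow0}\,r\hat p(r)\le2^{-k}+3\sum_{j\ge k}\ell_j
\qquad\text{for every }k .
\]
Thus $r\hat p(r)\to0$. As in the proof of Theorem \ref{pos}, the
Cauchy--Schwarz inequality gives \eqref{abel} uniformly in $\nu$.

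For the first kernel, \eqref{fin} gives $p\le2\ell_j+2^{-j}$ on
$[T_j,T_{j+1}]$. So $p$ and $c$ tend to $0$, and $|0\rangle$ is attractive. For
the second, $p(\tau_j/\lambda_j)\ge\ell_1-2^{-j}$ for all $j$, so it is not.
\end{proof}

\section{Conclusion and Open Problems}

For equation \eqref{model}, invariance is an algebraic property of $H$ and $L$.
For regular kernels, attractivity is determined by the characteristic roots,
the indices of the imaginary roots and the size of the memory tail. Positivity
reduces this to one matrix pencil at zero frequency.

For kernels that are not regular we have not characterized attractivity.
Theorem \ref{pos} decides integrable decay for positive dynamics, and Theorem
\ref{sharp} shows that our criteria for attractivity do not extend to all
integrable kernels. It would also be of interest to treat nonintegrable
kernels, and to use the present conditions to design stabilizing Hamiltonians.

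\begin{thebibliography}{99}
\bibitem{NC} M. A. Nielsen and I. L. Chuang, \emph{Quantum Computation and
Quantum Information} (Cambridge University Press, 2010).
\bibitem{AT} C. Altafini and F. Ticozzi, IEEE Trans. Autom. Control
\textbf{57}, 1898 (2012).
\bibitem{TV08} F. Ticozzi and L. Viola, IEEE Trans. Autom. Control \textbf{53},
2048 (2008).
\bibitem{TV09} F. Ticozzi and L. Viola, Automatica \textbf{45}, 2002 (2009).
\bibitem{TLCV} F. Ticozzi, R. Lucchese, P. Cappellaro, and L. Viola, IEEE
Trans. Autom. Control \textbf{57}, 1931 (2012).
\bibitem{BPT} T. Benoist, C. Pellegrini, and F. Ticozzi, \emph{Exponential
stability of subspaces for quantum stochastic master equations},
arXiv:1512.00732.
\bibitem{Z} S. Zhang, K. Liu, D. Dong, X. Feng, and F. Pan, \emph{Subspace
stabilization analysis for non-Markovian open quantum systems},
arXiv:1901.10088 (January 2019).
\bibitem{ZLW} J. Zhang, Y.-X. Liu, R.-B. Wu, K. Jacobs, and F. Nori, Phys. Rev.
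A \textbf{87}, 032117 (2013).
\bibitem{GM} S. I. Grossman and R. K. Miller, J. Differential Equations
\textbf{13}, 551 (1973).
\bibitem{BM} T. A. Burton and W. E. Mahfoud, Trans. Amer. Math. Soc.
\textbf{279}, 143 (1983).
\bibitem{AK} J. A. D. Appleby and K. Krol, \emph{Long memory in a linear
stochastic Volterra differential equation}, arXiv:1009.1304.
\bibitem{AP} W. Arendt and J. Pr\"uss, SIAM J. Math. Anal. \textbf{23}, 412
(1992).
\bibitem{Pr} J. Pr\"uss, \emph{Evolutionary Integral Equations and
Applications} (Birkh\"auser, 1993).
\bibitem{BS} S. M. Barnett and S. Stenholm, Phys. Rev. A \textbf{64}, 033808
(2001).
\bibitem{DFG} A. D'Abbruzzo, D. Farina, and V. Giovannetti, \emph{Recovering
complete positivity of non-Markovian quantum dynamics with Choi-proximity
regularization}, arXiv:2309.16320.
\bibitem{SW} D. F. Shea and S. Wainger, Amer. J. Math. \textbf{97}, 312 (1975).
\bibitem{IN} A. Ilchmann and P. H. A. Ngoc, \emph{Stability of positive linear
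Volterra integro-differential systems with delays}, Preprint M 08/21, TU
Ilmenau (2008).
\bibitem{Er} A. Erd\'elyi, \emph{Asymptotic Expansions} (Dover, 1956),
Sec.~2.8.
\end{thebibliography}

\end{document}
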